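# An Event-Triggered Proximal Linearization Method with Optimal Per-Agent Complexity for Nonconvex Problems with Coupled Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operating power networks and buildings leads to optimization problems with *(i)* a nonconvex, possibly nonsmooth objective and *(ii)* local convex constraints together with nonlinear constraints between neighboring agents. Yang, Hu and Spanos proved that a decentralized proximal linearization method converges for a relaxation of such problems, provided its multipliers stay bounded. Later methods have complexity guarantees, but the work of each agent grows with the number $N$ of agents. We give an event-triggered method that reaches a point of the original problem that is $\epsilon$-critical at every agent. Agent $i$ evaluates its functions and their derivatives
$$O\Big(\epsilon^{-2}\sum_j(1+c\epsilon)^{-d(i,j)}\Big)$$
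times, where $d$ is the graph distance. On networks of polynomial growth, this is independent of $N$. We prove that the bound is optimal for every agent of every bounded-degree network, up to a constant rescaling of $\epsilon$. In contrast, every method that evaluates all agents at each iteration needs $\Omega(N\epsilon^{-2})$ evaluations per agent. Under a constraint qualification, the multiplier bound is proved rather than assumed, and restarts give exact critical points at the Łojasiewicz rates. Without a constraint qualification, the same complexity holds for scaled critical points.

**Index Terms:** decentralized optimization, nonconvex problems, coupled nonlinear constraints, proximal linearization, event triggering, oracle complexity.

## I. Introduction

Distribution feeders and multi-zone buildings consist of many subsystems, each tied to a few neighbors by nonlinear physical laws. A schedule for such a system has to be accurate at every subsystem, and it is often computed by small local controllers.

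Yang, Hu and Spanos [1] proposed the proximal linearization-based decentralized method (PLDM) for this setting. Their main theorem states that PLDM converges to critical points of a penalized relaxation. These are $\epsilon$-critical for the original problem when the penalty is large. The theorem assumes bounded multiplier iterates and an implicit step-size condition, and it does not bound the total work. We determine how much work a single agent must do.

### A. Related Works

The relevant results concern *(i)* convergence, *(ii)* complexity and *(iii)* locality in networks.

On convergence, [1] builds on the Lagrangian framework of Bolte, Sabach and Teboulle [2]. Liu et al. [3] recently derived multiplier boundedness for smooth equality-constrained problems under uniform linear independence. They obtain $O(\epsilon^{-2})$ iterations, and full convergence under the Kurdyka–Łojasiewicz property.

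On complexity, Sun and Sun [4] need $O(\epsilon^{-4})$ iterations from a nearly feasible start, with better bounds under further conditions. Lin, Ma and Xu [5] need $\tilde O(\epsilon^{-3})$ under a global regularity condition. The closest work is that of Zuo et al. [6]. Their smoothed exact penalty method allows convex sets and regularizers, and uses $O(\epsilon^{-2})$ evaluations and $\tilde O(\epsilon^{-5/2})$ proximal steps. Li et al. [7] reach $O(\epsilon^{-5/2})$ with a single loop for composite problems.

These bounds control the Euclidean residual of the whole problem, and their constants contain the total objective gap, which is of order $N$. Theorem 4 shows that such methods cannot avoid the factor $N$, even when the tolerance is imposed agent by agent as in [1].

On locality, Shin, Anitescu and Zavala [8] prove decay of sensitivity near a solution that satisfies second-order conditions. Balliu et al. [9] solve discrete local potential problems in polylogarithmically many rounds, with unlimited computation and message size. Neither work bounds the first-order work of an agent in our setting.

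We borrow several ideas:

- Lyapunov functions with exponentially decaying weights, from majority dynamics [10], [11].
- Finite path length through a threshold, from dry friction methods [12] and rate-independent systems [13].
- Convex upper models of the constraints, from [14].
- A smoothed exact penalty with an accelerated inner solver, as in [6].
- Chains of hidden coordinates for lower bounds, from [15].

### B. Our Contributions

There are two obstacles. *First*, a global Lyapunov function allows the objective decrease of the whole network to be spent at one agent, either as work or as constraint violation. *Second*, the multipliers carry influence between agents and have no a priori bound. We address both by letting an agent move only when its residual is large relative to the nearby multipliers. One run then decreases a whole family of Lyapunov functions, one centered at each agent.

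- Theorem 1 gives the per-agent bound of the abstract, for any order of updates.
- Theorem 2 gives convergence to exact critical points of the original problem, with rates.
- Theorem 3 also localizes the $\tilde O(\epsilon^{-5/2})$ bound on proximal steps, under global regularity.
- Theorem 4 proves the matching lower bound on evaluations, and the $\Omega(N\epsilon^{-2})$ bound for lock-step methods.

These results concern new algorithms, not PLDM itself. Theorems 1 and 2 require a start near the feasible set, in place of an assumption on the multiplier iterates.

Section II states the problem and Section III the method. Section IV contains the analysis, Section V two applications, and Section VI the conclusion.

## II. The Problem and Main Notations

### A. Notations

Norms are Euclidean or spectral. We write $\nabla h$ for a Jacobian, $\nabla_j$ for the derivative in block $j$, and $\iota_X$ for the indicator function of $X$.

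The $N$ agents form a connected undirected graph with distance $d$. We set $\mathcal N_i=\{j:d(i,j)\le1\}$ and assume $|\mathcal N_i|\le D$, where $D\ge2$. The *discounted volume* around agent $i$ is
$$V_i(\gamma)=\sum_j(1+\gamma)^{-d(i,j)}\in[1,N].$$
If balls of radius $r$ contain $O((1+r)^\nu)$ agents, then $V_i(\gamma)=O(\gamma^{-\nu})$ for $\gamma\le1$.

### B. The Problem

We consider
$$\min_x\ \sum_{i=1}^N\big[f_i(x_i)+\phi_i(x_{\mathcal N_i})\big]\quad\text{s.t.}\quad h_i(x_{\mathcal N_i})=0,\quad x_i\in X_i\quad\forall i.\tag{1}$$
Put $X=\prod_iX_i$ and $r_i=f_i+\iota_{X_i}$. We also write $\phi_i(x)$ and $h_i(x)$. Smooth nonconvex separable terms are included in $\phi_i$. Throughout, we assume:

- **(A1)** $X_i$ is compact and convex, and $f_i$ is finite, convex and $L$-Lipschitz, where $L\ge1$. The maps $\phi_i,h_i$ are $C^1$ near $X$. On $X$, their derivatives are $L$-Lipschitz and have norm at most $L$.
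- **(A2)** On $X$, $\underline F_i\le f_i+\phi_i\le\underline F_i+\Delta$ for some constants $\underline F_i$.

A *linearization* by agent $i$ is one evaluation of $(\phi_i,\nabla\phi_i,h_i,\nabla h_i)$. The residual of agent $j$ is
$$R_j(x,\lambda)=\operatorname{dist}\Big(0,\ \partial r_j(x_j)+\sum_{i\in\mathcal N_j}\nabla_j(\phi_i+\lambda_i^Th_i)(x)\Big).$$
Let $R_j^0$ be the same quantity with all $f_i$ and $\phi_i$ replaced by zero. Then
$$R_j^0\le R_j+(D+1)L.\tag{2}$$
Some results use one of the following conditions, with $\theta,\eta\in(0,1]$.

- **(A3)** $\max_jR_j^0(x,\lambda)\ge\theta\max_i\|\lambda_i\|$ for all $\lambda$ and all $x\in X$ with $\max_i\|h_i(x)\|\le\eta$.
- **(A4)** The same inequality holds at all $x\in X$, but only for those $\lambda$ in which each $\lambda_i$ is a nonnegative multiple of $h_i(x)$.

**Remark 1.** (A3) quantifies Robinson's constraint qualification, and (A4) is an agentwise analogue of the condition in [5].

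(A3) follows from its usual Euclidean form $\sum_j(R_j^0)^2\ge\theta_2^2\|\lambda\|^2$. To see this, fix an agent $o$ and put $\gamma_0=\theta_2/(2DL)$ and $\lambda_i'=(1+\gamma_0)^{-d(o,i)}\lambda_i$. Since normal cones are invariant under positive scaling,
$$\theta_2\|\lambda'\|\le\sqrt{V_o(\gamma_0)}\,\max_jR_j^0(x,\lambda)+\gamma_0DL\|\lambda'\|.$$
So any $\theta\le\theta_2/(2\max_o\sqrt{V_o(\gamma_0)})$ works. Under polynomial growth, this loses no factor of $N$.

### C. Problem Reformulation

We replace the constraints by local convex models, without consensus variables. Fix $x^0\in X$, $\Lambda\ge0$ and $\tau,\sigma\in(0,1/(8D)]$. Set
$$\delta=\frac\tau L,\qquad\omega=\frac{\tau\sigma}{12L^2},\qquad\gamma=\frac\tau{16L},\qquad B=\Delta+1+\max_i\|h_i(x^0)\|,$$
$$\psi_i(s)=\Lambda s+\sigma\exp\Big(\frac{s-b_i}{\sigma}\Big),\qquad b_i=\|h_i(x^0)\|+2\sigma+\tau.$$

Agent $i$ stores its latest linearization, taken at a point $y_i$. With $e_i=x_{\mathcal N_i}-y_i$, define
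$$\ell_i=h_i(y_i)+\nabla h_i(y_i)e_i,\qquad s_i=\sqrt{\|\ell_i\|^2+\sigma^2}+\tfrac L2\|e_i\|^2,$$
$$p_i(x)=\phi_i(y_i)+\langle\nabla\phi_i(y_i),e_i\rangle+\tfrac L2\|e_i\|^2+\psi_i(s_i).$$
By (A1), on $X$ we have
$$s_i\ge\sqrt{\|h_i(x)\|^2+\sigma^2},\qquad p_i(x)\ge\phi_i(x)+\psi_i(s_i),\tag{3}$$
with equality in both when $e_i=0$.

The multiplier estimate and its scale are
$$\lambda_i=\frac{\psi_i'(s_i)\,\ell_i}{\sqrt{\|\ell_i\|^2+\sigma^2}},\qquad a_i=1+\psi_i'(s_i).$$
Thus $a_i\ge1+\max\{\Lambda,\|\lambda_i\|\}$, and
$$\nabla p_i=\nabla\phi_i(y_i)+\nabla h_i(y_i)^T\lambda_i+La_ie_i.\tag{4}$$

## III. Event-Triggered Proximal Linearization Method

Agent $j$ receives $a_i$ and $\nabla_jp_i$ from its neighbors. It forms $A_j=\sum_{i\in\mathcal N_j}a_i$ and the trial point
$$x_j^+=\operatorname{prox}_{\alpha_jr_j}\Big(x_j-\alpha_j\sum_{i\in\mathcal N_j}\nabla_jp_i(x)\Big),\qquad\alpha_j=\frac\sigma{12L^2A_j}.\tag{5}$$

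> **Algorithm 1**
>
> 1. Set $x=x^0$. Each agent linearizes at $y_i=x^0_{\mathcal N_i}$.
> 2. While some $j$ has $\|x_j^+-x_j\|>\omega$, choose any such $j$ and do:
>    - *Move:* set $x_j\leftarrow x_j^+$.
>    - *Refresh:* each $i\in\mathcal N_j$ with $\|e_i\|>\delta$ linearizes at $y_i\leftarrow x_{\mathcal N_i}$.
> 3. Output $\bar x=(x_j^+)_j$ and the current $\lambda$.

An agent computes or transmits only after a move within distance two. Agents at distance at least three may move simultaneously.

A second variant saves proximal steps. Put $G=L(1+\Lambda)$, $\beta=D\tau(1+\Lambda)$ and $\kappa=DL/\tau$. Define
$$c_i=\phi_i(y_i)+\langle\nabla\phi_i(y_i),e_i\rangle+\Lambda\sqrt{\|\ell_i\|^2+\tau^2},\qquad M=\sum_i\big(c_i+2G\|e_i\|^2\big).$$
Each $c_i$ is convex and $G$-Lipschitz. The function $M$ is $4G$-strongly convex, and its gradient is $4G\kappa$-Lipschitz. The parameters $T$ and $\zeta$ below are fixed in Theorem 3.

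> **Algorithm 2**
>
> 1. Initialize as in Algorithm 1, and set all $\beta_j=\infty$.
> 2. While some $i$ has $\beta_i=\infty$ or $\|e_i\|>\delta$, choose any such $i$ and do:
>    - *Event:* if $\beta_i=\infty$, set $\beta_i=\beta$. Otherwise linearize at $y_i\leftarrow x_{\mathcal N_i}$.
>    - *Solve:* starting at $x$, apply the $T$ steps of Lemma 1 to $\Psi(u)=M(u)+\sum_j[r_j(u_j)+\beta_j\|u_j-x_j\|]$. Replace $x$ by the result. Here $\beta_j=\infty$ means $u_j=x_j$.
>    - Add $\zeta$ to every $\beta_j$ with $d(i,j)\le2T+1$.
> 3. Output $x$ and $\lambda_i=\Lambda h_i(x)/\sqrt{\|h_i(x)\|^2+\tau^2}$.

Events are executed one at a time. Each proximal step separates over the agents and needs two exchanges between neighbors.

## IV. Performance and Convergence Analysis

### A. Definitions and Lemmas

**Definition 1.** A pair $(x,\lambda)$ with $x\in X$ is *$\epsilon$-critical* if $\|h_j(x)\|\le\epsilon$ and $R_j(x,\lambda)\le\epsilon$ for every $j$. It is *scaled $\epsilon$-critical* if the second bound is relaxed to $R_j\le\epsilon(1+\max_{i\in\mathcal N_j}\|\lambda_i\|)$. It is *critical* if it is $0$-critical.

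**Lemma 1.** Let $\Psi=M+H$, where $M$ is $\mu$-strongly convex with $\mu\kappa$-Lipschitz gradient and $H$ is proper, closed and convex. From $u^0$, take $T-1$ proximal gradient steps with momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, then one without momentum, all with step size $1/(\mu\kappa)$. The result satisfies
$$\operatorname{dist}(0,\partial\Psi(u^T))\le3\sqrt\kappa\,e^{-(T-1)/(2\sqrt\kappa)}\operatorname{dist}(0,\partial\Psi(u^0)).$$

*Proof.* By [16, Theorem 10.42], the optimality gap $g$ at $u^{T-1}$ satisfies
$$g\le(1-\kappa^{-1/2})^{T-1}\big(\Psi(u^0)-\Psi(u^*)+\tfrac\mu2\|u^0-u^*\|^2\big).$$
By strong convexity, the last factor is at most $\operatorname{dist}(0,\partial\Psi(u^0))^2/\mu$. The final step has length at most $\sqrt{2g/(\mu\kappa)}$. It yields a subgradient of norm at most $2\mu\kappa$ times that length. ∎

### B. Convergence

Call positive weights $w$ *admissible* if $|w_i-w_j|\le\gamma w_j$ whenever $i\in\mathcal N_j$. Examples are $w\equiv1$ and the weights $w_i=(1+\gamma)^{-d(o,i)}$ *centered at* an agent $o$. Define
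$$\Phi_w=\sum_iw_i\big(f_i(x_i)+p_i(x)-\underline F_i\big).$$
The next three propositions concern Algorithm 1.

**Proposition 1.** For every admissible $w$, refreshes do not increase $\Phi_w$. A move of agent $j$ by a vector $u$ decreases $\Phi_w$ by at least $\tau w_jA_j\|u\|/4$. At all times,
$$0\le\sum_iw_i\psi_i(s_i)\le\Phi_w\le B(1+\Lambda)\sum_iw_i.$$

*Proof.* See Appendix A.

**Remark 2.** The algorithm does not depend on $w$. We may therefore center the weights at whichever agent we want to study.

**Proposition 2.** The algorithm terminates. For each agent $o$, with $V=V_o(\gamma)$:

(a) Agent $o$ makes at most $1+5BLV/\tau^2$ linearizations.

(b) At most $60BL^2V/(\tau^2\sigma)$ moves occur within distance two of $o$.

(c) At every iterate and at the output,
$$\|h_o\|\le\|h_o(x^0)\|+\tau+\sigma\big(3+\log(B(1+\Lambda)V/\sigma)\big).$$

*Proof.* See Appendix A.

**Proposition 3.** At termination, $R_j(\bar x,\lambda)\le4\tau A_j$ for all $j$. Moreover, each $i$ satisfies one of the following:

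(a) $\Lambda\le a_i-1\le\sqrt2\|\lambda_i\|$.

(b) $a_i\le2+\Lambda$ and $\|h_i(\bar x)\|\le2\sigma+\tau^2$.

*Proof.* See Appendix A.

For $\epsilon\in(0,1]$, choose
$$\tau=\frac\epsilon{8D(1+\Lambda)},\qquad Q=\frac{B(1+\Lambda)\bar V}\tau,\qquad0<\sigma\le\frac\tau{2\log Q},\tag{6}$$
where $\bar V$ is any upper bound on $\max_iV_i(\gamma)$.

**Theorem 1 (Convergence and per-agent complexity).** With the parameters (6) and any order of moves, Algorithm 1 terminates. Each agent $i$ makes at most
$$1+\frac{320\,BLD^2(1+\Lambda)^2}{\epsilon^2}\;V_i\Big(\frac\epsilon{128DL(1+\Lambda)}\Big)\tag{7}$$
linearizations, and $\|h_i\|$ never exceeds $\|h_i(x^0)\|+\epsilon/2$. Furthermore:

*(i)* If $\Lambda=0$ and $\max_i\|h_i(x^0)\|\le\epsilon/2$, the output is scaled $\epsilon$-critical. No constraint qualification is needed.

*(ii)* Suppose that (A3) holds, $\Lambda=8DL/\theta$, $\max_i\|h_i(x^0)\|\le\eta/2$ and $\epsilon\le\eta$. Then the output is $\epsilon$-critical, with $\|\lambda_i\|\le\Lambda/2$ and $\|h_i(\bar x)\|\le2\sigma+\tau^2$ for all $i$.

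*Proof.* The count (7) is Proposition 2(a). The bound in Proposition 2(c) increases with $\sigma$. At the largest allowed $\sigma$, we have $3\sigma\le\tau$ and $\sigma\log(2Q\log Q)\le\tau$, because $Q\ge16$. So each violation grows by at most $3\tau\le\epsilon/2$.

Proposition 3 gives $a_i\le2+\Lambda+2\|\lambda_i\|$ in both cases. Hence
$$R_j(\bar x,\lambda)\le4D\tau(2+\Lambda)+8D\tau\max_{i\in\mathcal N_j}\|\lambda_i\|\le\epsilon+\frac\epsilon{1+\Lambda}\max_{i\in\mathcal N_j}\|\lambda_i\|.\tag{8}$$
This proves (i).

In case (ii), all violations at $\bar x$ are at most $\eta$, so (A3) applies. With $\bar\lambda=\max_i\|\lambda_i\|$, (2) and (8) give
$$\theta\bar\lambda\le(D+1)L+1+\bar\lambda/\Lambda\le2DL+\theta\bar\lambda/2.$$
Thus $\bar\lambda\le\Lambda/2$, which excludes case (a) of Proposition 3 for every agent. Case (b) gives $R_j\le4D\tau(2+\Lambda)\le\epsilon$ and $\|h_i(\bar x)\|\le2\sigma+\tau^2\le\epsilon$. ∎

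**Remark 3.** With the largest $\sigma$ in (6), Proposition 2(b) bounds the proximal steps and messages of agent $i$ by $O(\epsilon^{-3}V_i(\gamma)\log(\bar V/\epsilon))$. Under polynomial growth, this too is independent of $N$.

### C. Convergence Rate

In the setting of Theorem 1(ii), run Algorithm 1 in stages $t=1,2,\dots$. Stage $t$ starts at the previous output $x^{t-1}$ and uses
$$\epsilon_t=2^{-t}\eta,\qquad\sigma_t=\min\{\tau_t^2,\ \tau_t/(2\log Q_t)\}.$$
Each output is a valid start for the next stage. By summing (7), agent $i$ makes $O(\epsilon_t^{-2}V_i(\gamma_t))$ linearizations through stage $t$. Let $k_t$ be the largest number made by any agent through that stage, and put
$$P=\sum_i\big(r_i+\phi_i+\Lambda\|h_i\|\big).$$

**Theorem 2 (Convergence rate).** The outputs $(x^t,\lambda^t)$ are bounded, and all their limit points are critical for (1).

Suppose also that there is $q\in[1/2,1)$ such that, near each limit point $\hat x$ of $(x^t)$,
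$$(P(u)-P(\hat x))_+^{\,q}\le C\operatorname{dist}(0,\partial P(u)).\tag{9}$$
Then the whole trajectory has finite length and converges to a point $x^*$. For instance-dependent constants $c,C>0$,
$$\|x^t-x^*\|\le\begin{cases}Ce^{-ck_t},&q=1/2,\\ Ck_t^{-(1-q)/(2q-1)},&q>1/2.\end{cases}$$

Here $\partial P$ is the limiting subdifferential. Condition (9) is the Łojasiewicz inequality, which holds for some $q$ when the data are semialgebraic [17].

*Proof.* The first claim follows from Theorem 1(ii) and the closed graph of $\partial r_j$. Below, $C$ denotes constants independent of $t$.

Let $l_t$ be the path length of stage $t$, including the output step of length at most $\sqrt N\omega_t$. At the start of the stage,
$$\sum_i(f_i+p_i)\le P(x^{t-1})+N(1+\Lambda)\sigma_t.$$
Proposition 1 with $w\equiv1$, inequality (3) and the Lipschitz continuity of $P$ on $X$ give
$$P(x^t)+\tau_tl_t/4\le P(x^{t-1})+C\tau_t^2.\tag{10}$$
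Hence $P(x^t)$ converges to some $P^*$, and $P(x^t)\ge P^*-C\tau_t^2$. The limit set is compact and $P=P^*$ on it, so (9) holds with one constant on a neighborhood of that set.

Consider the Lagrangian $\sum_i(r_i+\phi_i+(\lambda_i^t)^Th_i)$. It lies below $P$, because $\|\lambda_i^t\|\le\Lambda$. At $x^t$ it is within $C\tau_t^2$ of $P$, because $\|h_i(x^t)\|\le3\tau_t^2$. It is weakly convex, uniformly in $t$, and has a subgradient of norm at most $C\tau_t$ at $x^t$. Therefore, for some $C_1>0$,
$$P(u)\ge P(x^t)-C_1\big(\tau_t^2+\|u-x^t\|^2\big)\quad\text{for all }u.$$
A minimizer $u^t$ of $P(u)+2C_1\|u-x^t\|^2$ thus satisfies
$$\|u^t-x^t\|\le\tau_t,\qquad P(u^t)\ge P(x^t)-2C_1\tau_t^2,\qquad\operatorname{dist}(0,\partial P(u^t))\le4C_1\tau_t.$$
Applying (9) at $u^t$ gives $P(x^t)-P^*\le C\tau_t^{1/q}$ for large $t$.

Now (10) yields $l_t\le C\tau_t^{1/q-1}$, which is geometrically summable. So the trajectory converges, and $\|x^t-x^*\|\le C\tau_t^{1/q-1}$. Finally,
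$$k_t\le\sum_{s\le t}(1+l_s/\delta_s)\le C\sum_{s\le t}\tau_s^{1/q-2}.$$
This is $O(t)$ if $q=1/2$, and $O(\tau_t^{1/q-2})$ otherwise. Eliminating $t$ gives the rates. ∎

**Theorem 3 (Fewer proximal steps).** Assume (A4). Let $x^0\in X$ be arbitrary, let $\Lambda=8DL/\theta$, and take $\tau$ from (6). Put
$$K_0=1+\frac{2BL}{\tau^2},\qquad\zeta=24D^2G\sqrt{\kappa B\bar V}\,e^{-(T-1)/(2\sqrt\kappa)},$$
where $T$ is the least positive integer with $2\zeta K_0\bar Ve^{2\gamma T}\le\beta$.

Then $T=O(\epsilon^{-1/2}\log(2\bar V/\epsilon))$, and Algorithm 2 terminates at an $\epsilon$-critical pair. Agent $o$ makes at most $1+K_0V_o(\gamma)$ linearizations. It takes part in at most
$$TK_0\min\{N,\ 2e^{2\gamma T}V_o(\gamma)\}$$
proximal steps. In particular, if $\log\bar V=O(\epsilon^{-1/2})$, as under polynomial growth, this is $O(\epsilon^{-5/2}V_o(\gamma)\log(2\bar V/\epsilon))$.

*Proof.* Since $2\gamma=D/(8\kappa)\le1/(4\sqrt\kappa)$, the integer $T$ exists and has the stated order. Also $\zeta\le\beta/2$. For admissible $w$, define
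$$\tilde\Phi_w=\sum_i\Big[w_i(f_i+c_i-\underline F_i)+2G\sum_{j\in\mathcal N_i}w_j\|(e_i)_j\|^2\Big].$$
Initially, $\tilde\Phi_w\le B(1+\Lambda)\sum_iw_i$.

A new linearization changes $c_i$ by at most $G\|e_i\|^2/2$, and $w_j\ge w_i/2$ on $\mathcal N_i$. It therefore lowers the $i$th bracket by at least $w_iG\|e_i\|^2/2$, to a nonnegative value.

We prove by induction over events that $\tilde\Phi_w$ never increases, and that between events
$$\operatorname{dist}\big(0,\nabla_jM(x)+\partial r_j(x_j)\big)\le\beta_j\quad\forall j.\tag{11}$$

*Accuracy of a solve.* The induction hypothesis, with weights centered at each agent in turn, gives $\max_i\|e_i\|^2\le2B\bar V$. After an event at $i$, only blocks in $\mathcal N_i$ can violate (11). Hence
$$\operatorname{dist}(0,\partial\Psi(x))\le8D^2G\sqrt{B\bar V}.$$
By Lemma 1, the result $u$ satisfies $\operatorname{dist}(0,\partial\Psi(u))\le\zeta$.

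*Locality.* A block satisfying (11) stays at $x_j$ until its partial gradient changes. That gradient depends only on blocks within distance two. So only blocks within distance $2T-1$ of $i$ move, and only gradients within distance $2T+1$ change. The update of the $\beta_j$ restores (11).

*Descent.* The function $\tilde\Phi_w+\iota_X$ is convex in $x$. For $\xi_j\in\partial r_j(u_j)$, it has a subgradient at $u$ with blocks
$$w_j(\nabla_jM(u)+\xi_j)+\sum_{i\in\mathcal N_j}(w_i-w_j)\nabla_jc_i(u).$$
Take the $\xi_j$ from the small subgradient of $\Psi$. The inner product of block $j$ with $u_j-x_j$ is then at most
$$w_j(-\beta+\zeta+\gamma DG)\|u_j-x_j\|\le0,$$
since $\gamma DG=\beta/16$. So the solve does not increase $\tilde\Phi_w$, and the induction is complete.

*Counting.* Let $n_i$ be the number of events at $i$. All but the first lower $\tilde\Phi_w$ by at least $w_iG\delta^2/2$. Thus $\sum_iw_in_i\le K_0\sum_iw_i$. Using constant weights and weights centered at $o$, at most $K_0\min\{N,2e^{2\gamma T}V_o(\gamma)\}$ events occur within distance $2T+1$ of $o$. This gives termination and both counts. It also gives $\beta_j\le2\beta$ at termination.

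*Output.* At termination, $\|e_i\|\le\delta$. The gradients of $c_i+2G\|e_i\|^2$ and $\phi_i+\lambda_i^Th_i$ at $x$ therefore differ by at most
$$5G\delta+\frac{\Lambda L^2\delta^2}{2\tau}\le6\tau(1+\Lambda).$$
With (11), this gives $R_j\le8D\tau(1+\Lambda)=\epsilon$. Then (2) and (A4) give $\|\lambda_i\|\le2DL/\theta=\Lambda/4$. By the formula for $\lambda_i$, this forces $\|h_i(x)\|<\tau$. ∎

### D. Optimality

We now allow arbitrary algorithms, including centralized and randomized ones. They know the graph and all $f_i$ and $X_i$, and they access $\phi_i,h_i$ through linearizations at points of $X$. In one *round*, every agent may linearize once.

**Theorem 4 (Lower bounds).** For each $D$ there are positive constants $L,\Delta,\theta,\eta,c,C,\epsilon_0$ with the following property. Fix any connected network with $|\mathcal N_i|\le D$, and any $\epsilon\le\epsilon_0$. Suppose an algorithm returns an $\epsilon$-critical pair with probability at least $2/3$ on every instance that satisfies (A1)–(A3) and has a given feasible start. Then:

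(a) For each agent $o$, there is an instance on which, with probability at least $1/2$, agent $o$ makes at least $c\epsilon^{-2}V_o(C\epsilon)$ linearizations. This holds even if the functions of all other agents are disclosed.

(b) There is an instance on which, with probability at least $1/2$, the algorithm takes at least $cN\epsilon^{-2}$ rounds.

*Proof.* See Appendix B.

**Remark 4.** Part (a) and (7) agree up to a constant rescaling of $\epsilon$. On a $\nu$-dimensional cubic grid, the optimal per-agent complexity is therefore
$$\Theta\big(\epsilon^{-2}\min\{N,\epsilon^{-\nu}\}\big).$$
Part (b) applies to the first-order methods of [1] and [3]–[7], in which every agent pays for every round.

Under (A3) and for small $\epsilon$, (2) shows that a scaled $\epsilon$-critical pair is $O(\epsilon)$-critical. So Theorem 1(i) is optimal as well. The hard instances have large dimensions and diameters, on which our upper bounds do not depend.

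## V. Applications

### A. The Relaxed Problem of PLDM

The relaxation in [1] gives agent $i$ a private copy $v_i$ of $x_{\mathcal N_i}$. After eliminating its slack variables, it reads
$$\min_{x\in X,\,v}\ \sum_i\big[F_i(v_i)+M_i\|v_i-x_{\mathcal N_i}\|^2\big]\quad\text{s.t.}\quad h_i(v_i)=0,$$
where $F_i$ is the local cost and $M_i$ is a penalty parameter. The regularity assumption of [1] gives $\|\nabla h_i(v_i)^T\lambda_i\|\ge\theta\|\lambda_i\|$ on the bounded set $\{\|h_i\|\le\eta\}$.

Restrict $v_i$ to a ball whose interior contains that set, and assume (A1) there. With blocks $(x_i,v_i)$, this is an instance of (1) on the same graph. The variable $v_i$ occurs in no other constraint, so $R_i^0\ge\theta\|\lambda_i\|$. Thus (A3) holds with the same $\theta$ for every $N$.

Theorems 1(ii) and 2 therefore cover the problem treated by the main theorem of [1], without its multiplier and step-size hypotheses. To start, each agent only needs a point that nearly satisfies its own constraint.

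### B. Multi-zone HVAC Control

In the model of [1], the temperatures $T^i_t$ and air flows $m^i_t$ obey bilinear dynamics
$$h_{i,t}=T^i_{t+1}-g_{i,t}(T_t^{\mathcal N_i},m_t^i)=0,\qquad0\le t<H.$$
Theorem 1(i) applies from any feasible schedule.

Suppose, in addition, that comfort is enforced through $f_i$, that the dynamics preserve the temperature intervals, and that $\sum_i|\partial g_{i,t}/\partial T_t^j|\le1$. Take $\lambda$ as in (A4), and let $\rho=\max_jR_j^0$. Moving $T^j_{t+1}$ toward $g_{j,t}$ is feasible, so
$$|\lambda_{j,t}|\le\rho+\max_i|\lambda_{i,t+1}|,\qquad\lambda_{i,H}:=0.$$
Hence (A4) holds with $\theta=H^{-3/2}$, and Theorem 3 applies from any start. For zones on a spatial grid, the work of each controller is bounded independently of the size of the building.

## VI. Conclusion

The number of linearizations that an agent needs for problem (1) is governed by the discounted volume around it at scale $1/\epsilon$. An event-triggered method attains this bound on every bounded-degree network. The saving is in work per agent: by Theorem 4(b), no first-order method can remove $N$ from the worst-case elapsed time. We have not shown that the bounds on proximal steps and messages are optimal, or that Theorem 3 holds under (A3).

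## Appendix A: Proofs of Propositions 1–3

### A. Proof of Proposition 1

The lower bounds on $\Phi_w$ and the claim about refreshes follow from (3). Initially $s_i\le b_i$, so $\psi_i(s_i)\le\Lambda(\|h_i(x^0)\|+\sigma)+\sigma$. This gives the upper bound at the start. It remains to analyze a move.

Before the move, all $\|e_i\|\le\delta$. Wherever $\|e_i\|\le1$, we have
$$\|\nabla s_i\|\le2L,\qquad\|\nabla^2s_i\|\le2L^2/\sigma,\qquad0\le\psi_i''\le\psi_i'/\sigma.$$
Consequently $\|\nabla p_i\|\le2La_i$ and $\|\nabla^2p_i\|\le6L^2a_i/\sigma$ at such points.

Let $g=\sum_{i\in\mathcal N_j}\nabla_jp_i$ and $u=x_j^+-x_j$. The optimality condition for (5) gives
$$f_j(x_j^+)-f_j(x_j)+\langle g,u\rangle\le-\|u\|^2/\alpha_j.\tag{12}$$
Hence $\|u\|\le\alpha_j(\|g\|+L)\le3LA_j\alpha_j=\sigma/(4L)$.

Along the step, $\|e_i\|\le1$ and $s_i$ changes by at most $\sigma/2$, so $a_i$ at most doubles. The Hessian of $\sum_{i\in\mathcal N_j}p_i$ is thus bounded by $12L^2A_j/\sigma=1/\alpha_j$ on the step. By (12), $f_j+\sum_{i\in\mathcal N_j}p_i$ decreases by at least
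$$\frac{\|u\|^2}{2\alpha_j}\ge\frac{\omega\|u\|}{2\alpha_j}=\frac{\tau A_j\|u\|}2.$$

Each $p_i$ changes by at most $4La_i\|u\|$. Writing $w_i=w_j+(w_i-w_j)$, the change in $\Phi_w$ is at most
$$-\tfrac12\tau w_jA_j\|u\|+4\gamma Lw_jA_j\|u\|=-\tfrac14\tau w_jA_j\|u\|.\qquad∎$$

### B. Proof of Proposition 2

Center the weights at $o$, and let $l_j$ be the total length of the moves of agent $j$. Since $A_j\ge1+\Lambda$, Proposition 1 gives
$$\sum_jw_jl_j\le4BV/\tau.$$
Every move is longer than $\omega$, so the algorithm terminates.

Within distance two of $o$ we have $w_j\ge4/5$, so the total length there is at most $5BV/\tau$. Dividing by $\omega$ gives (b). Between two linearizations by $o$, the vector $x_{\mathcal N_o}$ travels more than $\delta$, which gives (a).

Proposition 1 also gives $\sigma\exp((s_o-b_o)/\sigma)\le B(1+\Lambda)V$. We have $\|h_o(x)\|\le s_o$, and the output step changes $h_o$ by at most $L\sqrt D\,\omega\le\sigma$. This proves (c). ∎

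### C. Proof of Proposition 3

By (5) and the stopping rule, the set $\partial r_j(\bar x_j)+\sum_i\nabla_jp_i(x)$ contains a vector of norm at most $\omega/\alpha_j=\tau A_j$. Also $\|\bar x_{\mathcal N_i}-y_i\|\le\delta+\sqrt D\,\omega\le2\delta$. By (4),
$$\|\nabla p_i(x)-\nabla(\phi_i+\lambda_i^Th_i)(\bar x)\|\le2L\delta(1+\|\lambda_i\|)+La_i\delta\le3\tau a_i.$$
Summing over $i\in\mathcal N_j$ gives $R_j\le4\tau A_j$.

If $\|\ell_i\|\ge\sigma$, then $\|\lambda_i\|\ge\psi_i'(s_i)/\sqrt2$, which is (a). Otherwise $s_i\le\sqrt2\sigma+\tau^2/2\le b_i$, so $a_i\le2+\Lambda$. In that case,
$$\|h_i(\bar x)\|\le\sigma+L\delta^2/2+L\sqrt D\,\omega\le2\sigma+\tau^2.\qquad∎$$

## Appendix B: Proof of Theorem 4

Notation introduced here is local to this appendix. Put $\eta=1/(8D)$, and fix the following smooth functions.

- $\chi_1$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, with positive derivative in between.
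- $\chi_2$ is nondecreasing, equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, and has $\chi_2'\ge2$ wherever $\eta\le\chi_2\le1-\eta$. A slightly mollified ramp of slope $4$ will do. Let $b=\max\chi_2'$.
- $\chi_3\ge0$ is supported in $(-2,1)$ and equals a constant $c_0\in(0,1]$ on $[-1,0]$. It is scaled so that $\sum_{k\in\mathbb Z}|\chi_3'(t-k)|\le1/4$.
- $W$ has $0\le W'\le1$, with $W'=1$ on $[-1,5]$ and $W'=0$ outside $[-2,6]$.

For a sequence $(g_k)$, define its smooth interpolation
$$I[g](t)=g_k+(g_{k+1}-g_k)\chi_2(t-k),\qquad k=\lfloor t\rfloor.$$

All $f_i$ are zero, and $\epsilon$ is small in terms of $D$. Let $m$ be the largest multiple of $4$ with $c_0/(4\sqrt m)\ge2\epsilon$, so that $m=\Theta(\epsilon^{-2})$.

We repeatedly use one fact. If a block has residual at most $\rho$, then the derivative of the corresponding Lagrangian along a feasible direction $e$ of that block is at least $-\rho\|e\|$.

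### A. A Hidden Chain

Let
$$Z=\Big\{z\in[0,m^{-1/2}]^n:\ \sum_lz_l\le\sqrt m\Big\}.$$
This set lies in the unit ball. Take blocks $z^1,\dots,z^K\in Z$. In each block, independently choose distinct *hidden* indices $\pi_k(1),\dots,\pi_k(m)$ uniformly at random. Put $\xi_{k,l}=\sqrt m\,z^k_{\pi_k(l)}\in[0,1]$, $g_0=1$, and
$$g_k=\chi_1\Big(\frac1m\sum_l\xi_{k,l}\Big),\qquad J_k=\frac1m\Big(g_{k-1}\xi_{k,1}+\sum_{l=2}^m\chi_1(\xi_{k,l-1})\xi_{k,l}\Big).$$

These functions take values in $[0,1]$ and are nondecreasing in the hidden coordinates. Their first and second derivatives in $z$ are bounded by absolute constants. Indeed, $g_k$ is a function of a linear form of norm one. The sum in $J_k$ contributes $m$ gradient entries of size $O(m^{-1/2})$ and a tridiagonal Hessian with bounded entries.

**Lemma 2.**

(a) Suppose $g_{k-1}\ge1/4$ and $g_k<1$. Then $z^k$ has a feasible direction of norm at most $\sqrt2$ that decreases no hidden coordinate and increases $J_k$ at rate at least $1/(4\sqrt m)$.

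(b) Suppose that in each round an algorithm receives the values and gradients of all $g_k,J_k$ at $N$ points of its choice. If $n$ is large enough, the probability that it outputs a point with $g_K>0$ after fewer than $Km/4$ rounds is at most $1/6$.

*Proof.* (a) Increase the first hidden coordinate with $\xi_{k,l}<1$ at unit rate. If the sum constraint is active, some non-hidden coordinate is positive, and we decrease it at the same rate. The rate of $J_k$ is at least $g_{k-1}/\sqrt m$ if $l=1$, and at least $1/\sqrt m$ otherwise.

(b) After each round, disclose the next hidden index. Once $m/4$ indices of a block are disclosed, disclose the rest of that block and pass to the next. Call a query or the output *lucky* if an undisclosed hidden coordinate has $\xi>1/4$.

Suppose $l<m/4$ indices of the current block $k$ are disclosed. Near a point that is not lucky, $g_{k'}$ vanishes for $k'\ge k$ and $J_{k'}$ vanishes for $k'>k$. Only the first $l+1$ terms of $J_k$ can be nonzero there. So the answer is determined by the indices disclosed at the end of the round.

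Run the algorithm against these truncated answers. This run agrees with the true run up to the first lucky point. In it, conditionally on the disclosed indices and the random seed, each undisclosed index is uniform over at least $n-m$ positions.

Each block of a point has at most $4m$ coordinates above $1/(4\sqrt m)$. There are at most $NKm$ points and $Km$ hidden indices. The probability of a lucky point is therefore at most $4NK^2m^3/(n-m)$, which is at most $1/6$ for large $n$. An output that is not lucky has $g_K=0$. ∎

### B. Proof of Part (b)

Take $K=N$. Let $v_1,\dots,v_N$ be the first $N$ entries, with repetitions, of a depth-first walk on a spanning tree. Consecutive entries are adjacent, and each agent occurs at most $D$ times.

Give $z^k$ to agent $v_k$, set $\phi_v=-\sum_{k:v_k=v}J_k$, and impose no equality constraints. Then (A1)–(A3) hold with constants depending only on $D$, and $z=0$ is feasible.

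If some $g_k<1$, apply Lemma 2(a) to the first such $k$. The objective has derivative at most $-2\epsilon$ along a feasible direction of norm at most $\sqrt2$, so the point is not $\epsilon$-critical. Thus every $\epsilon$-critical point has $g_K=1$.

By Lemma 2(b), with probability at least $2/3-1/6=1/2$ the algorithm uses at least $Nm/4$ rounds. This holds on average over the hidden indices, and hence for some choice of them. ∎

### C. Proof of Part (a)

In the following instance, the rest of the network pushes agent $o$ through a hidden chain of about $V_o(C\epsilon)$ blocks.

**Construction.** Let
$$C=2(b+3),\qquad q=(1+C\epsilon)^{-1},\qquad K=\lfloor V_o(C\epsilon)\rfloor.$$
Let $S$ be the interpolation of the sequence $(\lfloor qk\rfloor)_k$. Then $|S(t)-qt|\le2$ and $0\le S'\le b$. Moreover,
$$S'(t)>0\ \Rightarrow\ \operatorname{dist}(t,\mathbb Z)\ge\tfrac13,\qquad\operatorname{dist}(S(t),\mathbb Z)\ge\eta\ \Rightarrow\ S'(t)\ge2.\tag{13}$$

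Root a shortest-path tree at $o$. Choose $U_v\in\mathbb Z+\frac12$ with $U_v\ge2+\sum_cU_c$, where $c$ runs over the children of $v$. Agent $v$ has variables $t_v\in[0,U_v]$ and $u_v\in[0,U_o+4]$. With $\bar t_v=\sum_ct_c$, set
$$\phi_v=W(q\bar t_v-t_v),\qquad h_v=S(\bar t_v)-t_v-2+u_v.$$

Agent $o$ also owns $z\in Z^K$ and $u'\in[0,2]$. Put $g_k=g_K$ for $k>K$, $g_k=1$ for $k<0$, and $\Gamma=I[g](t_o)$. Add the term $-\sum_{k=1}^K\chi_3(t_o-k)J_k$ to $\phi_o$. Give $o$ the further constraint
$$h'=\tfrac12-\Gamma+u'=0,$$
with multiplier $\mu$.

At any $t_o$, only a bounded number of the $J_k$ and $g_k$ contribute. So (A1) and (A2) hold with constants depending only on $D$. The point $t=0$, $z=0$, $u_v=2$, $u'=1/2$ is feasible. Only the functions of agent $o$ depend on the hidden indices.

When all violations are at most $\eta$, no slack variable is at its upper bound. The objective does not involve the slacks. Hence, if all $R_j$ or all $R_j^0$ are at most $\rho$,
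$$\text{each multiplier is at least }-\rho,\text{ and is at most }\rho\text{ if its slack is positive.}\tag{14}$$

**Verification of (A3).** Suppose all violations are at most $\eta$. Let $\rho=\max_jR_j^0$ and $\hat\lambda=\max\{0,\max_v\lambda_v\}$. Call $v$ *fractional* if $\operatorname{dist}(t_v,\mathbb Z)\ge2\eta$.

If $S'(\bar t_p)>0$, then $p$ has a fractional child $c$, by (13) and $2\eta D<1/3$. Since $t_c$ can decrease,
$$S'(\bar t_p)\lambda_p\le\lambda_c+\rho.\tag{15}$$

We bound $\lambda_v$ in two cases.

- *$v$ is fractional.* If $u_v>0$, then $\lambda_v\le\rho$. If $u_v=0$, then $\operatorname{dist}(S(\bar t_v),\mathbb Z)\ge\eta$, so $S'(\bar t_v)\ge2$ and (15) applies. In both cases $\lambda_v\le\hat\lambda/2+\rho$.
- *$v$ is not fractional.* Then $t_v<U_v$, so $t_v$ can increase. If $v=o$, then $\partial\Gamma/\partial t_o=0$ and $\lambda_o\le\rho$. If $v$ has a parent $p$, then $\lambda_v\le\rho+S'(\bar t_p)\lambda_p\le\hat\lambda/2+3\rho$, by (15) and the first case.

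Thus $\hat\lambda\le6\rho$, and $|\lambda_v|\le6\rho$ for all $v$.

It remains to bound $\mu$. By (14), we may assume $\mu>0$ and $u'=0$, so $|\Gamma-\frac12|\le\frac1{16}$. The value $\Gamma$ is a convex combination of $g_k$ and $g_{k+1}$, where $k=\lfloor t_o\rfloor$.

Suppose first that one of these two has weight at least $1/8$ and value in $[1/8,7/8]$. Move its block toward the point whose hidden coordinates equal $m^{-1/2}$ and whose other coordinates vanish. This direction has norm at most $2$. It increases $\Gamma$ at rate at least $c_1/8$, where
$$c_1=\min\{\chi_1'(p)(1-p):\tfrac18\le\chi_1(p)\le\tfrac78\}>0.$$
Hence $\mu\le16\rho/c_1$.

Otherwise both weights are at least $1/8$, since a value with weight above $7/8$ lies within $1/8$ of $\Gamma$. The two values then lie on opposite sides of $[1/8,7/8]$. It follows that $|\partial\Gamma/\partial t_o|\ge3/2$ and $0<t_o<K<U_o$. The residual in $t_o$ gives $\frac32\mu\le|\lambda_o|+\rho\le7\rho$.

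So (A3) holds with a constant $\theta$ independent of the network and of $\epsilon$.

**Every $\epsilon$-critical point has $g_K>0$.** At such a point $\Gamma\ge\frac12-\epsilon\ge\frac14$. If $t_o\ge K$, then $g_K=\Gamma$ and we are done. Suppose, for a contradiction, that $t_o<K$.

Call $v$ *loaded* if $q\bar t_v-t_v\ge-1$. If no agent were loaded, induction from the leaves would give $t_o>\sum_vq^{d(o,v)}\ge K$. So some agent is loaded.

Near-feasibility gives $q\bar t_v-t_v\le5$ for all $v$. A loaded agent therefore has $W'(q\bar t_v-t_v)=1$. It also has $t_v\le\bar t_v+1<U_v$, so $t_v$ can increase.

Let $v$ be loaded, with parent $p$. The residual in $t_v$ gives
$$-1-\lambda_v+q+S'(\bar t_p)\lambda_p\ge-\epsilon.$$
Since $\lambda_v\ge-\epsilon$ and $1-q\ge(b+3)\epsilon$, we get $\lambda_p>\epsilon$. By (14), $u_p=0$. Then
$$q\bar t_p-t_p\ge S(\bar t_p)-2-t_p=h_p\ge-1,$$
so $p$ is loaded. By induction, $o$ is loaded.

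The residual in $t_o$ now gives
$$-\mu\,\frac{\partial\Gamma}{\partial t_o}\ge1-\frac14-2\epsilon\ge\frac12.$$
Since $|\partial\Gamma/\partial t_o|\le b$ and $\mu\ge-\epsilon$, we have $\mu>0$ and $\partial\Gamma/\partial t_o<0$. For $k=\lfloor t_o\rfloor+1\le K$, this means $g_k<g_{k-1}$ and $g_{k-1}\ge\Gamma\ge1/4$. Also $\chi_3(t_o-k)=c_0$.

Take the direction of Lemma 2(a). It decreases neither $\Gamma$ nor any $J_{k'}$, so the derivative of the Lagrangian along it is at most
$$-\frac{c_0}{4\sqrt m}\le-2\epsilon<-\sqrt2\,\epsilon.$$
This contradicts $\epsilon$-criticality.

**Conclusion.** Each linearization by $o$ can be answered from one round of Lemma 2(b). As in part (b), on some instance agent $o$ makes at least $Km/4$ linearizations with probability at least $1/2$. Since $K\ge V_o(C\epsilon)/2$, this proves (a). ∎
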